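# Limits of circle-and-line pursuit in the game of two cars with braking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider point capture in the game of two cars when both cars may slow down or stop, and the pursuer is faster and more agile. For this model Chaudhari and Chakraborty identify the min-max capture time with a containment time of reachable sets. They also derive a feedback law from common tangents when the initial distance is at least $2r_e+2\pi r_ev_p/v_e$, where $v_i$ and $r_i$ are the top speeds and turning radii. We prove three limits on this approach. First, for all such parameters, the ratio of the min-max time to the containment time is unbounded at close range. Second, for every speed ratio and sufficiently small $r_p/r_e$, we give an explicit optimal pursuit strategy on an open set of close-range states. Against a worst-case evader input it ends on an arc of intermediate curvature, and answering that input with $N$ minimum radius arcs and segments costs $\Theta(1/N)$ in guaranteed time. Third, for every $\beta<\pi$, large $v_p/v_e$ and sufficiently small $r_p/r_e$, both the containment and the common tangent descriptions fail at a state with initial distance at least $(\beta v_p/v_e-3)r_e$. So the coefficient $2\pi$ cannot be lowered below $\pi$.

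**Index Terms:** game of two cars, Dubins vehicle, state constraint, reachable set, lower bound.

## I. Introduction

In the game of two cars, a pursuer and an evader move in the plane with bounded speed and curvature, and the payoff is the time of capture. Isaacs [1] posed the game and observed that a faster and more agile pursuer always wins, by driving to the evader's starting position and following its track. Winning in minimum time is harder. The shortest paths of a single car have at most three arcs and segments [2], which suggests looking for optimal pursuit in a finite list of such paths. In this paper we show that no finite list suffices when the evader can brake.

For constant speeds, Cockayne [3] determined when point capture is possible from every state. Solutions by Isaacs' method appear in [4] and [5]. Morgan [6] relates the existence of an interception to containment of attainable sets. The recent feedback laws of [7], [8] give finite-time capture in related models, but do not address minimum time.

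The closest work is that of Chaudhari and Chakraborty [9], where each car may use any speed between zero and its maximum. They introduce continuous subsets of reachable sets and state, with no assumption on distance, that the min-max time equals the first time of continuous containment. For initial distances of at least
$$2r_e+2\pi r_e\,v_p/v_e \tag{1}$$
they conclude that both cars turn onto a common tangent, which is selected by a $2\times2$ matrix game. They leave feedback laws for a nearby evader as future work. We neither use nor reprove their results under (1).

Our starting point is that the evader's option to brake imposes a state constraint on the pursuer, even in plays where the evader never brakes. Motion along a constraint, and intermediate turning rates, are known from the homicidal chauffeur game [10]. The multiplier we use is the standard one for a first-order state constraint [11], although we verify optimality directly. To our knowledge the following results are new.

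1. For every faster and more agile pursuer, continuous containment underestimates the min-max time by an unbounded factor at close range.
2. For every speed ratio and a sufficiently agile pursuer, we find an optimal strategy on an open set of close-range states. The price of using $N$ arcs and segments there has exact order $1/N$.
3. For large speed ratios and a sufficiently agile pursuer, containment and common tangents still fail at almost half the distance (1). The number of pieces needed there is unbounded as $r_p/r_e\to0$.

Sections II and III give the model and preliminaries. Section IV derives the constraint and the pursuit law. The main results are stated in Section V and proved in Sections VI–VIII.

## II. Problem Formulation

We use the model of [9]. Lengths are measured in units of $r_p$ and time in units of $r_p/v_e$. Put $\mu=v_p/v_e$, $k=r_p/r_e$, $\mathbf e(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf n(\theta)=(-\sin\theta,\cos\theta)$. The configurations $(P,\theta)$ of the pursuer and $(E,\varphi)$ of the evader obey
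$$\dot P=v\,\mathbf e(\theta),\quad \dot\theta=vu,\qquad \dot E=s\,\mathbf e(\varphi),\quad \dot\varphi=ksw,$$
with measurable inputs $v\in[0,\mu]$, $s\in[0,1]$ and $u,w\in[-1,1]$. Capture means $P=E$, whatever the headings.

**Assumption 1.** $\mu>1$ and $0<k<1$.

A *strategy* $\gamma$ is a nonanticipative map from evader inputs to pursuer inputs. This includes every feedback law that generates a trajectory against each evader input. Let $T(\gamma)$ be the supremum of the capture time over evader inputs. The min-max time is $T^*=\inf_\gamma T(\gamma)$, and $\gamma$ is *optimal* if $T(\gamma)=T^*$.

**Definition 2.** An *$N$-piece path* is a concatenation of at most $N$ segments and arcs of radius $1$, driven with any admissible speed profile. A *CS path* is an arc of at most one full turn followed by a segment. For an evader input $\mathbf u_e$, let $T_N(\mathbf u_e)$ be the infimum of $T(\gamma)$ over strategies whose reply to $\mathbf u_e$ is an $N$-piece path up to capture.

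Only the reply to the one input $\mathbf u_e$ is restricted.

**Problem 3** (main problem). Does some fixed $N$ allow the pursuer to attain $T^*$ against the relevant evader inputs when (1) is weakened? If not, how large is $T_N-T^*$?

**Problem 4** (subsidiary problem). Does continuous containment determine $T^*$ below the distance (1)?

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $\mu$.

## III. Preliminaries

### A. Turning circles

Let $O_p=P+\mathbf n(\theta)$ be the centre of the pursuer's left turning circle. Let $O_e=E-\mathbf n(\varphi)$ be the centre of the circle *of the pursuer's radius* that touches the evader's path on the right. Define $G\ge0$ and $\psi$ by $O_p-O_e=G\,\mathbf n(\psi)$, and put
$$a=\psi-\theta,\qquad b=\psi-\varphi,\qquad \rho=a+b,\qquad z=b/a,$$
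with $a,b\in(-\pi,\pi]$. Write $\omega=v(1-u)$ and $\eta=s(1+kw)$. Then $\dot O_p=\omega\,\mathbf e(\theta)$ and $\dot O_e=\eta\,\mathbf e(\varphi)$, so
$$\begin{aligned}\dot G&=\eta\sin b-\omega\sin a, & G\dot\psi&=\eta\cos b-\omega\cos a,\\ \dot a&=\dot\psi-v+\omega, & \dot b&=\dot\psi+s-\eta.\end{aligned}\tag{2}$$
Also
$$E-P=(\sin a+\sin b)\,\mathbf e(\psi)+(\cos a+\cos b-G)\,\mathbf n(\psi).\tag{3}$$
If $G=2$ and $a,b\ge0$, a left arc of angle $a$ followed by a right arc of angle $b$ joins the two configurations.

Let $\ell$ be the length of a shortest pursuer path from $(P,\theta)$ to $(E,\varphi)$. By Dubins' theorem [2], this minimum is attained by a 3-piece path. The next two facts are classical; see [2] and [1].

**Lemma 5.** A pursuer path of length at most $\pi/2$ enters neither of the two open unit discs tangent to it at its start. If $\ell\le\pi/2$, then $G\ge2$.

*Proof.* Use arc length $l\le\pi/2$, and let $O$ be the initial left centre. Then
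$$\mathbf e(\theta(l))\cdot(P(l)-O)=\int_0^l\cos(\theta(l)-\theta(\sigma))\,d\sigma-\sin(\theta(l)-\theta(0))\ge\sin l-\sin l=0 .$$
Both $P$ and $P-\mathbf n(\theta)$ move in the direction $\mathbf e(\theta)$. Their distances from $O$, initially $1$ and $2$, therefore do not decrease. The right disc is symmetric. ∎

**Lemma 6** (track following). The pursuer can make the two configurations coincide within time $\ell/(\mu-1)$. Moreover $\ell\le|E-P|+4\pi+2$.

*Proof.* The pursuer drives a shortest path to the evader's initial configuration and then follows the evader's track, at full speed. This is admissible since $k<1$. The gap along the path shrinks at rate at least $\mu-1$. A left-straight-left path gives the bound on $\ell$. ∎

### B. Continuous containment

Let $R_p(t)$ and $R_e(t)$ be the planar sets that the cars can reach by time $t$. In [9], a connected subset of a reachable set is called *continuous* if two conditions hold. Along each curve in the subset, trajectories to the points of the curve can be chosen injectively and continuously in the uniform norm. Also, each of its points is reached by a trajectory that stays in the subset.

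The *containment time* $T_{cc}$ is the infimum of the times at which every continuous subset of $R_e(t)$ has an empty safe region with respect to some continuous subset of $R_p(t)$. The safe region is defined as a part of the difference of the two subsets. We need only the consequence that $T_{cc}\le t$ whenever one continuous subset of $R_p(t)$ contains all of $R_e(t)$.

**Lemma 7.** Let the pursuer start at the origin with heading $0$. Then $T_{cc}\le t$ if every $(x,y)\in R_e(t)$ satisfies one of the following:

1. $0<x<1$, $|y|\le x^2/2$ and $x/\sqrt{1-x^2}\le\mu t$;
2. $x\ge4$ and $x+y^2/x\le\mu t$.

*Proof.* Consider the CS paths of length at most $\mu t$ that turn by at most $\pi/2$, driven at full speed and then stopped. The endpoint is a continuous injective function of the signed turning angle and the segment length, and these range over a compact connected set. So the path depends continuously on its endpoint. Initial parts of these paths belong to the same family. Hence the endpoints form a continuous subset.

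A turn by $\vartheta<\pi/2$ and a segment of length $l$ give $x=\sin\vartheta+l\cos\vartheta$ and $|y|=1-\cos\vartheta+l\sin\vartheta$. These rays cover the points in both cases. The path has length at most $x/\cos\vartheta$. Now use $\sin\vartheta\le x$ in the first case and $(x-1)\tan\vartheta\le|y|$ in the second. ∎

## IV. The braking constraint and the contact law

**Lemma 8.** Consider a play of a strategy $\gamma$ at a time $t$ before capture. If $T(\gamma)-t<\pi/(2\mu)$ and $|\theta(t)-\varphi(t)|\le\pi/2$, then $G(t)\ge2$.

*Proof.* Let the evader stand still from time $t$. The pursuer reaches it along a path of length less than $\pi/2$, so the final heading difference $\chi$ satisfies $|\chi|<\pi$. If $\chi=0$, Lemma 5 gives $G(t)\ge2$.

Suppose that $\chi\ne0$. Let $t'>t$ be a time at which a small length $\sigma$ of this path remains. In the pursuer's frame at $t'$, the evader is at $(x,y)$ with $x=\sigma+O(\sigma^3)$ and $|y|\le\sigma^2/2$, and its heading is $\chi+O(\sigma)$.

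Change the evader's input after $t'$: it drives straight at full speed for time $4\sigma^2/|\sin\chi|$ and then stops. The play up to $t'$ is unchanged. For small $\sigma$ the move ends before the pursuer can arrive, at a point with $x=(1+o(1))\sigma$ and $3\sigma^2\le|y|\le5\sigma^2$. This point satisfies $x^2+y^2<2|y|$, so it lies inside one of the pursuer's turning discs at $t'$. By Lemma 5, capture cannot occur before $t'+\pi/(2\mu)>T(\gamma)$, a contradiction. ∎

A pursuer that is about to capture from behind must therefore keep $G\ge2$. By (2), it holds $G=2$ with the *contact law*
$$v=\mu,\qquad u=1-\frac{s(1+kw)\sin b}{\mu\sin a}.\tag{4}$$
For small $k$ and $\rho>0$, this law is admissible when $\frac12\le z\le2\mu-\frac12$. Against a full-speed evader it gives, up to errors $O(k+\rho^2)$,
$$u=1-\frac z\mu,\qquad\dot a=\frac{1+z}2-\mu,\qquad \dot b=\frac{1-z}2,\qquad a\dot z=\frac{1+2(\mu-1)z-z^2}2.\tag{5}$$
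Define
$$z_1=\frac{(\mu+1)(2\mu-1)}{3\mu-1},\qquad z_*=\mu-1+\sqrt{1+(\mu-1)^2}.$$
Then $1<z_1<\mu<z_*<2\mu-1$, and $z_*$ is the attracting zero of the last expression in (5). Hence, for small $k$ and $\rho$, the interval $[1,2\mu-1]$ is invariant for $z$ against full-speed evaders.

**Definition 9.** Let $(u_0,z_0)$ be $(-1,z_*)$, called *type R*, or $(0,z_1)$, called *type S*. For small $\varepsilon>0$ and $k<\varepsilon$, let
$$U=\{\,0<\rho<\varepsilon,\ \ |z-z_0|<\varepsilon,\ \ 0<G-2<\varepsilon\rho^2\,\}.$$
This is a nonempty open set of states. From $U$, the strategy $\gamma_0$ drives at full speed as follows.

1. *Approach:* use $u=u_0$ until $G=2$.
2. *Contact:* use (4).
3. If $z$ reaches $\frac12$ or $2\mu-\frac12$, switch to track following.

In both types $z_0<\mu(1-u_0)$. So $\dot G\le-c\rho$ during the approach, for every evader input. The approach thus lasts $O(\varepsilon\rho)$ and changes $z$ by $O(\varepsilon)$. In steps 1 and 2,
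$$\dot\rho=s-\mu+F,\qquad F=\omega\Big(1-\frac{2\cos a}G\Big)-\eta\Big(1-\frac{2\cos b}G\Big)=O(\rho^2).\tag{6}$$
Hence $\rho$ decreases at a rate between $c$ and $C$, and the configurations coincide when it reaches $0$. Step 3 is never used against a full-speed evader.

## V. Main Results

### A. Continuous containment at close range

**Theorem 10.** Let Assumption 1 hold, and let $P=(0,0)$, $E=(d,3d^2/8)$ and $\theta=\varphi=0$. For all sufficiently small $d>0$,
$$T_{cc}\le\frac{2d}{\mu-1},\qquad T^*\ge\frac{\pi}{2\mu}.$$
In particular $T^*/T_{cc}$ is unbounded.

*Proof.* See Section VI. ∎

So the identity $T_{cc}=T^*$ of [9] does not hold without a restriction on the initial state.

### B. Optimal pursuit and the price of $N$ pieces

Put
$$u_*=1-\frac{z_*}\mu=-\frac{\sqrt{1+(\mu-1)^2}-1}{\mu}\in(-1,0).$$

**Theorem 11.** For every $\mu>1$ there are $c,C>0$ such that the following holds for all sufficiently small $\varepsilon$, all $k<\varepsilon$ and every initial state in the set $U$ of type R.

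1. The strategy $\gamma_0$ is optimal.
2. There is a full-speed evader input $\mathbf u_e^*$ against which every optimal strategy captures at exactly $T^*$. All these replies end with the same arc of positive length, on which $|u-u_*|\le C\varepsilon$ almost everywhere.
3. With $\rho_0$ the initial value of $\rho$, for every $N\ge4$,
$$\frac{c\rho_0^3}N\le T_N(\mathbf u_e^*)-T^*\le\frac{C\rho_0}N .$$

*Proof.* See Section VII. ∎

For example, when $\mu=2$ the final curvature is about $(\sqrt2-1)/2\approx0.21$ of the maximum.

### C. A lower bound on the distance assumption

Let $\mathbf u_e^L$ be the input $s=w=1$, a full-speed left turn.

**Theorem 12.** For every $\beta\in(0,\pi)$ there is $\mu_0$ with the following property. For each $\mu\ge\mu_0$ there are $c,C,k_0>0$, depending on $\beta$ and $\mu$, such that for each $k<k_0$ there is an initial state with $|E-P|\ge(\beta\mu-3)/k$ at which:

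1. $T_{cc}\le T^*-c$;
2. no play in which the pursuer drives a CS path at full speed ends at time $T^*$ in capture with equal headings;
3. $T_N(\mathbf u_e^L)-T^*\ge c/N-Ck^{1/3}$ for every $N\ge1$.

*Proof.* See Section VIII. ∎

In the original units the distance is at least $(\beta v_p/v_e-3)r_e$. Part 2 excludes every chase along a common tangent. Thus (1) cannot be replaced by $Kr_e+\beta' r_ev_p/v_e$ with $\beta'<\pi$, whatever the constant $K$. By part 3, allowing more pieces does not help: an optimal reply to a single circular arc needs at least a constant times $(r_e/r_p)^{1/3}$ of them.

## VI. Proof of Theorem 10

Here $G^2=d^2+(2-3d^2/8)^2=4-d^2/2+O(d^4)<4$. Lemma 8, applied at the initial time, shows that no strategy has $T(\gamma)<\pi/(2\mu)$.

Let $t=2d/(\mu-1)$. After travelling a length $l\le t$, the evader is at a point with $x=d+l+O(d^3)$ and $|y|\le3d^2/8+l^2/2$. For small $d$ this gives $|y|\le x^2/2$ and
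$$x/\sqrt{1-x^2}\le d+t+O(d^3)<2d+t=\mu t .$$
Lemma 7 gives $T_{cc}\le t$. ∎

## VII. Proof of Theorem 11

The two lemmas of this section cover both types, since type S is needed in Section VIII. We take $\varepsilon$ small in terms of $\mu$, and $k<\varepsilon$.

### A. Comparison of two plays of $\gamma_0$

In the next lemma, inputs are regarded as functions of the decreasing variable $\rho$. Integrals run over the values of $\rho$ that both plays take in steps 1 and 2.

**Lemma 13.** Let $(a_0,b_0,G_0)$ and $(a_0',b_0',G_0')$ be states in $U$ with
$$\Delta_0:=|a_0'-a_0|+|b_0'-b_0|+|G_0'-G_0|/\rho_0\le\varepsilon\rho_0 .$$
Play $\gamma_0$ from the first against a full-speed input $(1,w)$, and from the second against any input $(s',w')$. The times $T$ and $T'$ at which the configurations coincide satisfy
$$T'\le T+\frac{\rho_0'-\rho_0}{\mu-1}+C\rho_0^2\Big(\Delta_0+k\int|w'-w|\,d\rho\Big).$$

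*Proof.* Put $\Sigma=\int(1-s')\,d\rho$ and $\Delta=\Delta_0+k\int|w'-w|\,d\rho+\Sigma$. We first show that, at equal values of $\rho$,
$$|a'-a|+|G'-G|/\rho_0\le C\Delta.\tag{7}$$

The derivatives of $a$ and $G/\rho_0$ with respect to $\rho$ are bounded in both steps, so (7) holds at the first common value of $\rho$. While both plays approach, these derivatives are Lipschitz with constant $C/\rho_0$ in $(a,G/\rho_0)$ and constant $C$ in $(s,\eta)$. Gronwall's inequality gives (7) there. Once one play is in contact, the other has $G-2\le C\rho_0\Delta$. It therefore makes contact within a $\rho$-interval of length $C\Delta$, and (7) persists.

In contact, with $b=\rho-a$,
$$-\frac{da}{d\rho}=\frac{\eta f-\mu}{\mu-s-F},\qquad f=\frac{\sin(a-b)+2\sin b}{2\sin a},\qquad F=\eta\sin b\Big(\tan\frac a2-\tan\frac b2\Big).$$
At fixed $\rho$ we have $\partial_af=-\rho/(2a^2)+O(\rho)<0$ and $\partial_aF=O(\rho)$. So the $a$-derivative of $-da/d\rho$ is bounded above by $C\rho$. The dependence on $(s,\eta)$ is Lipschitz with constant $C$. The one-sided Gronwall inequality completes the proof of (7).

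By (6), time is the integral of $d\rho/(\mu-s-F)$, and
$$\frac1{\mu-s'-F'}-\frac1{\mu-1-F}\le-c(1-s')+C|F'-F| .$$
When the plays are in the same step, (7) gives $|F'-F|\le C\rho_0\Delta+C\rho_0^2|\eta'-\eta|$. They are in different steps on an interval of length at most $C\Delta$, where $|F'-F|\le C\rho_0^2$. The unequal starting values contribute at most $(\rho_0'-\rho_0)/(\mu-1)+C\rho_0^2\Delta_0$.

Suppose that the second play enters step 3 at $\rho=\hat\rho$. Then $|z'-z|\ge\frac12$, so $\hat\rho\le C\Delta$ by (7). That play needs at most $\hat\rho/(\mu-1)$ more time by Lemma 6, and the first needs $\hat\rho/(\mu-1)+O(\hat\rho^3)$. The difference is again at most $C\rho_0^2\Delta$.

Altogether $T'-T\le(\rho_0'-\rho_0)/(\mu-1)-c\Sigma+C\rho_0^2\Delta$. The term $-c\Sigma$ absorbs $C\rho_0^2\Sigma$. ∎

### B. The multiplier

Consider a contact arc against a full-speed evader, with $\rho<\varepsilon$ and $z\in[1,2\mu-1]$. Shift time so that it ends in capture at $t=0$. Write $\bar P,\bar\theta,\bar u$ for its pursuer. In this subsection and the next, $a,b,\psi,\rho,z$ refer to this arc. Define $A$ and $B$ by
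$$A(t)=1-\int_t^0\mu(1-\bar u)B\,d\tau,\qquad B(t)=-\int_t^0\mu\bar uA\,\exp\Big(-\int_t^\tau\mu\cot a\Big)d\tau .$$
Since $|t|=O(\rho)$ is small, these equations have a unique bounded solution by contraction. It satisfies $B=O(\rho)$, $A=1+O(\rho^2)$ and $\dot B=\mu\bar uA+\mu B\cot a$. Put
$$\lambda=A\,\mathbf e(\bar\theta)-B\,\mathbf n(\bar\theta),\qquad M=\frac{\mu B}{\sin a}.$$
Differentiation gives $\dot\lambda=-M\,\mathbf n(\psi)$.

With $\kappa=(3\mu-1)/(4\mu^2+\mu-1)$, the following is an identity in $z$:
$$\kappa\Big[\frac{1-z}2-z_1\Big(\frac{1+z}2-\mu\Big)\Big]=\mu-z+\mu\kappa(z-z_1).$$
By (5), it says that $\kappa(b-z_1a)$ solves the differential equation for $B$ up to an error $O(k+\rho^2)$. Both functions vanish at $t=0$, and the exponential kernel is at most $1$. They therefore differ by $O((k+\rho^2)\rho)$, and
$$M=\mu\kappa(z-z_1)+O(k+\rho^2).\tag{8}$$

### C. A lower bound for every strategy

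A *reference play* consists of an approach on $[t_0,t_1]$ and a contact arc as above on $[t_1,0]$, against a full-speed input $\mathbf u_e$. We allow two kinds.

- **Type R:** a play of $\gamma_0$ from the set $U$ of type R. Here $z=z_*+O(\varepsilon)$ throughout, so $M>0$ by (8).
- **Type S:** the approach is a full-speed segment of any length, $B(t_1)=0$, and $M\ge0$ on $[t_1,0)$.

Put $\rho_1=\rho(t_1)$.

**Lemma 14.** From the initial state of a reference play, $T^*\ge|t_0|$ and $T_N(\mathbf u_e)\ge|t_0|+c\rho_1^3/N$. If $T(\gamma)=|t_0|$, then the reply of $\gamma$ to $\mathbf u_e$ captures at $t=0$ and coincides with the reference on $[t_1,0]$.

*Proof.* We may assume that $T(\gamma)\le|t_0|+c_1\rho_1^3$, where $c_1\le1$ is a small constant chosen in Step 4. Let $(P,\theta)$ be the reply to $\mathbf u_e$, with capture at $t_c\le c_1\rho_1^3$. Put $\delta=\theta-\bar\theta$, and let $g$ be the value of $G-2$ in this play.

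*Step 1: rough bounds.* We claim that $\delta$ and $P-\bar P$ are $O(\rho_1)$ on $[t_1,\min(t_c,0)]$. In type R this holds from $t_0$ on, because $|t_0|=O(\rho_1)$.

In type S, take the approach heading to be $0$ and put
$$I(t)=\mu(t-t_0)-E_x(t)+P_x(t_0).$$
Then $\mu-1\le\dot I\le\mu+1$, and
$$I(0)=\int_{t_1}^0\mu(1-\cos\bar\theta)\,dt=O(\rho_1^3),\qquad I(t_c)=\int_{t_0}^{t_c}(\mu-v\cos\theta)\,dt\ge0 .\tag{9}$$
Hence $t_c$ and $I(t_c)$ are $O(\rho_1^3)$. Since $|\dot\theta|\le v$, we have $|\theta|-\sin|\theta|\le I(t_c)$ up to capture, so $\theta=O(\rho_1)$. Both pursuers are within $O(\rho_1)$ of $E(0)$ after $t_1$. This proves the claim.

Lemma 8 now gives $g\ge0$ on this interval.

*Step 2: the approach.* Extend $\lambda$ as a constant to $[t_0,t_1]$, and define $A,B$ there by $\lambda=A\,\mathbf e(\bar\theta)-B\,\mathbf n(\bar\theta)$. Put $\Lambda(t)=\int_t^{t_1}\mu B$ for $t\le t_1$, and $\Lambda=0$ afterwards. Let
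$$\Phi=\lambda\cdot(P-\bar P)-\Lambda\delta,\qquad \Phi(t_0)=0 .$$
In type S we have $B=\Lambda=0$ during the approach, so $\dot\Phi=A(v\cos\delta-\mu)\le0$. In type R we have $\dot B=-\mu A<0$, so $B$ and $\Lambda$ are nonnegative, and
$$\begin{aligned}\dot\Phi&=v(A\cos\delta-B\sin\delta-\Lambda u)-\mu(A+\Lambda)+\mu B\delta\\&\le-\mu A(1-\cos\delta)+\mu B(\delta-\sin\delta)\le0 .\end{aligned}$$

*Step 3: the contact arc.* Write $P-\bar P=\xi\,\mathbf e(\psi)+y\,\mathbf n(\psi)$ and $m=y+\sin a\sin\delta$. Then
$$\dot\Phi=-Mm-\mu A(1-\cos\delta)-(\mu-v)(A\cos\delta-B\sin\delta).\tag{10}$$
In the same frame, the vector $O_p-O_e$ of the competing play has components $X$ and $2+Y$, where
$$X=\xi+\sin(a-\delta)-\sin a,\qquad Y=m-\cos a\,(1-\cos\delta).$$
All these quantities are small, and $|X|\le|\xi|+|\delta|$. Hence
$$g\le Y+\frac{X^2}{2(2+Y)}\le m-0.49\,\delta^2+0.26\,(3\xi^2+1.5\,\delta^2)\le m+\xi^2-\frac{\delta^2}{10}.$$
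Since $\Phi=(1+O(\rho_1^2))\xi+O(\rho_1)y$, we have $\xi^2\le C\Phi^2+C\rho_1^2(m^2+\delta^2)$. It follows that $g\le m+|m|/2+C\Phi^2$. As $g\ge0$, this gives $m\ge g/2-C\Phi^2$. Substituting in (10),
$$\dot\Phi\le C\Phi^2-c\,(Mg+\delta^2+\mu-v).\tag{11}$$
Thus $\Phi\exp(-C\int_{t_1}^t\Phi)$ is nonincreasing, and the exponential factor lies in $[\frac12,2]$. In particular $\Phi\le0$ up to time $\min(t_c,0)$.

If $t_c<0$, then $P(t_c)=E(t_c)$, and (3) gives $\Phi(t_c)\ge\rho(t_c)/2>0$. (In type S, Step 1 shows that $t_c>t_1$. In the approach of type R, $\Lambda\delta=O(\rho_1^3)$.) This is impossible, so $t_c\ge0$ and $T(\gamma)\ge|t_0|$.

Next, $|\Phi(0)|\le|P(0)-E(0)|\le(\mu+1)t_c$. Integrating (11) gives
$$\sup_{[t_1,0]}|\Phi|+\int_{t_1}^0(Mg+\delta^2+\mu-v)\,dt\le Ct_c .\tag{12}$$
If $T(\gamma)=|t_0|$, then $t_c=0$. So $\delta=0$ and $v=\mu$ on $[t_1,0]$, and the reply coincides with the reference there.

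*Step 4: $N$-piece replies.* By (5), $\dot z\ge c/\rho$ while $z\le(\mu+z_*)/2$. So there is an interval $J\subset[t_1,0)$ of length at least $c\rho_1$ on which $\rho\ge c\rho_1$ and $z\ge(\mu+z_*)/2$. On $J$ we have $M\ge c$ and $-1+c\le\bar u\le-c$.

Since $\delta$ is Lipschitz, (12) gives $|\delta|\le Cc_1^{1/3}\rho_1$. Also $\xi=O(\rho_1^2)$. The angles $a,b$ of the competing play differ from those of the reference by $O(|\xi|+|\delta|)$. By (2),
$$\dot g=\Big[\mu(u-\bar u)\sin a+O\big(c_1^{1/3}\rho_1+\rho_1^2\big)\Big]+O\big(\rho_1(\mu-v)\big).$$
Let $\tilde g$ be the primitive of the bracket that equals $g$ at the start of $J$. By (12), $|g-\tilde g|\le C\rho_1t_c$.

If the reply has $N$ pieces, then $J$ splits into at most $N$ intervals on each of which we may take $u$ constant in $\{-1,0,1\}$. For small $c_1$ and $\varepsilon$, the bracket has one sign and modulus at least $c\rho_1$ on each of them. An interval of length $l$ thus contributes at least $c\rho_1l^2$ to $\int|\tilde g|$. By the Cauchy–Schwarz inequality and (12),
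$$\frac{c\rho_1^3}N\le\int_J|\tilde g|\,dt\le\int_Jg\,dt+Ct_c\le Ct_c .$$
∎

### D. Completion of the proof

Let $W$ be the supremum of the capture time of $\gamma_0$ over full-speed inputs. Apply Lemma 13 with equal initial states and $w=w'$. It shows that $\gamma_0$ makes the configurations coincide by time $W$ against every input.

The supremum is attained. Indeed, a maximizing sequence of inputs $w$ has a weak-* convergent subsequence, and in each step the equations (2) are affine in $w$. The contact times converge because $\dot G\le-c\rho$. So the plays converge while $\rho$ stays away from $0$, and the remaining time is $O(\rho)$.

Let $\mathbf u_e^*$ be a maximizer, continued along a straight line after time $W$. Its play is a reference play of type R with $\rho_1\ge\rho_0/2$. Lemma 14 gives $T^*=W$ and the lower bound in part 3. It also gives part 2, since $\bar u=u_*+O(\varepsilon)$ by (5).

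For the upper bound, let $n=\lfloor(N-1)/3\rfloor$ and $\tau=T^*/n$. The pursuer simulates $\gamma_0$, whose configuration coincides with the evader's at some time $t_m\le T^*$. The real pursuer waits until time $\tau$. From time $(i+1)\tau$, it drives a shortest path between the simulated configurations at times $i\tau$ and $\min((i+1)\tau,t_m)$. That path has at most three pieces and is no longer than the simulated one.

By time $t_m+\tau$ the pursuer is on the evader's track, at most a length $\tau$ behind, and it then follows the track. This guarantees capture by $T^*+\mu\tau/(\mu-1)$. The reply to $\mathbf u_e^*$ has at most $3n+1$ pieces, and $T^*=O(\rho_0)$. ∎

*Remark 15.* Every strategy constructed in this paper ends with coinciding configurations. Running it with a delay $\tau$ and then following the track costs at most $\mu\tau/(\mu-1)$. So the upper bounds on $T^*$ do not rely on the pursuer seeing the evader's current input.

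## VIII. Proof of Theorem 12

We extend a contact arc backwards by a long segment. Lemma 14 then gives the lower bounds, and the main task is a nearly matching upper bound on $T^*$. The following two lemmas are proved in the Appendix.

**Lemma 16.** For $\beta\in(0,\pi)$ put $\nu_0=\min(\frac1{10},\frac{\pi-\beta}3)$. There is $C_\beta\geq1$, depending only on $\beta$, with the following property. Let $(\bar E,\bar\varphi)$ be a full-speed left turn on $[t_0,t]$, with $k(t-t_0)\le\beta$ and $-\nu_0\le\bar\varphi(t)\le0$. For any evader motion from the same initial configuration, put
$$j=\bar\varphi-\varphi,\qquad L=\bar E_x-E_x,\qquad D=\dot E_y-\dot{\bar E}_y .$$
Then $\int_{t_0}^t(1-s+j^2+D^2)\le C_\beta L(t)$.

**Lemma 17.** Let $E-P=(r,h)$ with $r>0$, and let $|\theta|,|\varphi|<\pi/2$. Put $p=\tan\theta$ and $q=\tan\varphi$. If
$$|4h-2r(p+q)|+(p-q)^2\le r^2,\tag{13}$$
then $\ell\le r\big(1+C(p^2+q^2+h^2/r^2)\big)$, with an absolute constant $C$.

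Fix $\mu\ge\mu_0:=3+2C_\beta$, and fix $\varepsilon$ as in Section VII. Then choose a sufficiently small $\rho_s>0$, and let $\zeta:=k^{1/3}\le\rho_s^4$. Constants may now depend on $\beta,\mu,\varepsilon$, but not on $\rho_s$, $k$ or the evader's input.

### A. The initial state

Start the contact law against $\mathbf u_e^L$ from $G=2$ and $a=b=\rho_s$. By (8), $M<0$ at first, and $M>0$ from the time that $z$ reaches $\mu$. Let $t_1<0$ be the last zero of $M$, and let $a_1,b_1$ be the angles at that time. By (5) and (8), $\rho_1=a_1+b_1$ is comparable to $\rho_s$, and $b_1/a_1=z_1+O(\rho_1^2)$.

Discard the play before $t_1$. Extend it backwards to $t_0=-\beta/k$, with the pursuer on a straight line and the evader on its left circle, both at full speed. This is a reference play of type S. We use its state at $t_0$.

Choose axes with $\bar E(0)=0$ and $\bar\theta=0$ on $[t_0,t_1]$. Then $\bar\varphi(t)=kt-\alpha$, where $\alpha=b_1-a_1+kt_1$ is positive and comparable to $\rho_1$. The pursuer starts at least $\mu|t_0|-1$ from the origin, and the evader starts within $2/k$ of it. So their distance is at least $(\beta\mu-3)/k$. Lemma 14 gives
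$$T^*\ge|t_0|,\qquad T_N(\mathbf u_e^L)\ge|t_0|+c\rho_1^3/N.\tag{14}$$

### B. The upper bound

**Proposition 18.** $T^*\le|t_0|+C\zeta$.

*Proof.* Put $t_2=t_1-\varepsilon'\rho_1$. Choose the constant $\varepsilon'>0$ so small that the reference state at $t_2$ has $|z-z_1|<\varepsilon/2$ and $c\rho_1^2\le G-2\le\varepsilon\rho^2/2$. It then lies in the set $U$ of type S.

Until $t_2$, the pursuer drives at full speed with $\mu\sin\theta=V$, where
$$\dot V=D-V,\qquad V(t_0)=0 .$$
This is admissible, since $|D|,|V|\le2$ and $|\dot\theta|\le4/\sqrt{\mu^2-4}\le\mu$. If $\ell\le(\mu-1)|t|$ at some $t\le t_2$, the pursuer switches to track following and captures by time $0$. A first such time exists because $\ell$ is lower semicontinuous. Otherwise it switches to $\gamma_0$ at $t_2$. We need only treat this second case, in which
$$\ell>(\mu-1)|t|\quad\text{on }[t_0,t_2].\tag{15}$$

Write $\bar E-\bar P=(\bar r,\bar h)$. Then
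$$E-P=(r,h)=(\bar r-H,\ \bar h+V),\qquad H=L-\int_{t_0}^t(\mu-\dot P_x).$$
We have $\mu-\dot P_x\le V^2/\mu$ and $\int V^2\le\int D^2$. Lemma 16 therefore gives $0\le L/2\le H\le L$ on $[-20,t_2]$.

*Step 1: the deviation is bounded.* Suppose that $r=1$ at some $t\le-20$. Then $|h|\le|t|+3$, and Lemma 6 gives $\ell\le|t|+19\le2|t|$, contrary to (15). So $r(-20)>1$. Hence $L(-20)\le C$, and $L\le C$ on $[-20,t_2]$.

Since $0\le\dot j\le2k$, we have $\int j^2\ge j^3/(6k)$. Thus $j\le C\zeta$ up to $t_2$. Also $|D|\le j+\alpha(1-s)+k|t|$. Inserting this in $V(t)=\int_{t_0}^te^{\tau-t}D\,d\tau$ and using Lemma 16, we get
$$|V|\le C(\rho_1H+\zeta)\quad\text{on }[-20,t_2].\tag{16}$$

*Step 2: $H(t_2)=O(\rho_1^2)$.* On $[-20,t_2]$ we have $\bar r=(\mu-1)|t|+O(\rho_1^2)$. So whenever (13) holds with $p,q,h/r=O(\rho_1)$, Lemma 17 and (15) imply $H<C_1\rho_1^2$ for a constant $C_1$. This applies at $t=-20$, where $r>1$ and $p,q,h=O(\rho_1)$.

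Suppose that $H\le2C_1\rho_1^2$ at some $t\in[-20,t_2]$, and put $\tau=t_1-t\ge\varepsilon'\rho_1$. By (3) and (16),
$$p=O(\rho_1^3),\qquad q=-\alpha+O(\rho_1^3),$$
$$r=\rho_1+(\mu-1)\tau+O(\rho_1^2),\qquad h=a_1^2-\tfrac12\alpha^2+\alpha\tau+O(\rho_1^3).$$
The right side of (13) therefore exceeds the left by
$$(\mu-1)^2\tau^2+4\tau(\mu a_1-b_1)+O(\rho_1^2\tau).$$
This is positive for small $\rho_s$, because $z_1<\mu$. For small $\rho_s$, the bounds $p,q,h/r=O(\rho_1)$ also hold with constants independent of $C_1$. So $H<C_1\rho_1^2$ at $t$. By continuity, this inequality persists up to $t_2$.

*Step 3: the end of the play.* The coordinates of Section III satisfy
$$G\sin\psi=r+\sin\theta+\sin\varphi,\qquad G\cos\psi=\cos\theta+\cos\varphi-h,\qquad\rho=2\psi-\theta-\varphi .$$
At $t_2$, the gap $r$ differs from its reference value by $-H$, while $h,\theta,\varphi$ differ by $O(\rho_1H+\zeta)$. Hence $a$ and $b$ differ by $O(H+\zeta)$, $G$ differs by $O(\rho_1H+\zeta)$, and $\rho$ differs by $-H+O(\rho_1H+\zeta)$.

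By Step 2, the state lies in $U$ and Lemma 13 applies, with the reference as the first play. Capture occurs by time
$$-\frac H{\mu-1}+C(\rho_1H+\zeta)\le C\zeta .$$
∎

### C. Completion of the proof

Part 3 follows from (14) and Proposition 18, because $\rho_1$ is comparable to the fixed number $\rho_s$.

For the other parts, let $|t|\le1$ and let $(x,y)=E(t)-P(t_0)$ for an arbitrary evader input. Then $x\ge(\mu-3)|t_0|$. By Lemma 16 and the Cauchy–Schwarz inequality, $|y|\le1+(C_\beta L|t_0|)^{1/2}$. Since $\mu-3\ge2C_\beta$,
$$x=\mu|t_0|-I(0)+\bar E_x(t)-L,\qquad y^2/x\le L+O(k).\tag{17}$$

The reference heading changes from $0$ to $-\alpha$, so (9) gives $I(0)\ge\alpha-\sin\alpha\ge c\rho_1^3$. Take $t=-I(0)/(2\mu)$. Then $\bar E_x(t)\le0$, and
$$x+y^2/x\le\mu|t_0|-I(0)+O(k)\le\mu(t-t_0).$$
The evader can stop early, so this covers its whole reachable set. Lemma 7 gives $T_{cc}\le|t_0|-c\rho_1^3$. With (14), this proves part 1.

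Finally, suppose that a full-speed CS path captures after time $T^*$, that is, at some $t\in[0,C\zeta]$. Its endpoint is at least $\mu|t_0|-2\pi-2$ from its start. By (17), this distance is at most $x+y^2/(2x)\le\mu|t_0|+2-L/2$. So $L\le C$, and hence $j=O(\zeta)$ and $y=O(k^{-1/2})$. Modulo $2\pi$, the pursuer's final heading is then $O(k^{1/2})$, while the evader's is $-\alpha+O(\zeta)$. These differ, which proves part 2. ∎

## IX. Conclusion

An evader that can brake forces a pursuer closing from behind to keep two turning circles from overlapping. Containment of planar reachable sets does not detect this constraint. For a sufficiently agile pursuer, optimal play from an open set of states follows the constraint with intermediate curvature, and no finite list of arc-and-segment paths reproduces it. The law (4) that does so is still a short formula.

The proofs use point capture and the evader's ability to stop, both of which belong to the model of [9]. We make no claim for constant speeds or a positive capture radius. It remains open for which $r_p/r_e<1$ the $1/N$ law holds, and what the exact distance threshold is for given parameters.

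## X. Appendix

*Proof of Lemma 16.* Rescale so that $k=1$, and put $\nu=-\bar\varphi(t)$ and $\tau=t-t_0\le\beta$. Since $|D|\le1-s+j$, it suffices to bound $\int(1-s+j^2)$. Note that $\dot j=s(1-w)+(1-s)\ge0$.

Suppose first that $j(t)\le1$. Let $\sigma$ be the time remaining until $t$, so that $\varphi=-(\nu+j+\sigma)$. Put
$$Z=E_x+\sin(\nu+j+\sigma)-\sin(\nu+j).$$
This starts at $\bar E_x(t)$ and ends at $E_x(t)$, and
$$-\dot Z=2s(1-w)\sin\frac\sigma2\,\sin\Big(\nu+j+\frac\sigma2\Big)+(1-s)\cos(\nu+j).$$
Here $\nu+j\le1.1$ and $\sigma\le\pi$. So $-\dot Z\ge c(\sigma j\dot j+1-s)$ with an absolute constant $c$. Integration by parts gives $\int\sigma j\dot j=\frac12\int j^2$, and the claim follows.

Now suppose that $j(t)\ge1$. The integral is bounded, so it suffices to bound $L(t)$ below by a positive constant. The controls $(s,sw)$ range over a triangle and enter linearly. Hence the motions in question, with $\tau\le\beta$ and $0\le\nu\le\nu_0$, form a compact set, and it is enough to show that $L(t)>0$ on it.

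After arc length $l\le\tau$, we have $\cos\varphi\le\cos(\nu+\tau-l)$. Since $\nu+\tau<\pi$, equality requires a full left turn. A motion of total length $l$ therefore advances by at most $\sin(\nu+\tau)-\sin(\nu+\tau-l)$ in the $x$-direction. Since $\tau+2\nu<\pi$, this is strictly largest at $l=\tau$. So $L(t)>0$ for every motion other than the reference, which has $j=0$. ∎

*Proof of Lemma 17.* Let $\sigma$ be the largest root of
$$\sigma^2r^2=\sigma|4h-2r(p+q)|+(p-q)^2 .$$
Then $\sigma\le1$ by (13), and $|p-q|\le\sigma r\le C(|p|+|q|+|h|/r)$. If $\sigma=0$, a segment joins the configurations. Otherwise assume by symmetry that $4h\ge2r(p+q)$, and define $x_1\in[0,r]$ by $2x_1=r+(q-p)/\sigma$.

Take the graph with $y(0)=0$, $y'(0)=p$, and with $y''=\sigma$ on $[0,x_1]$ and $y''=-\sigma$ on $[x_1,r]$. Then $y'(r)=q$ and $y(r)=r(p+q)/2+\sigma x_1(r-x_1)=h$. Its curvature is at most $1$, and $|y'|\le|p|+\sigma r$. This gives the bound on its length. ∎
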